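# Active Learning of Linear Separators from the Margin Distribution Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many labels are needed to learn a linear separator when only the distribution of its margin $M$ is specified. The data lie in the unit ball of a Hilbert space and are otherwise arbitrary. For every law of $M$ on $(0,1/4]$, the minimax error after $m$ label requests is $\mathbf E\min\{1,1/(mM^2)\}$, up to absolute constants. A Perceptron-like procedure with no parameters attains it. Thus active learning pays for an average of the inverse squared margins, while passive learning pays for an extreme quantile. We also give an efficient procedure for Massart noise, and find the minimax exponent under polynomial eigenvalue decay.

## 1 Introduction

Margin based active learners request labels mostly near their current decision boundary. Balcan, Broder and Zhang [4] proved that this saves exponentially many labels under the uniform distribution. Later work extended the analysis to log-concave and similarly regular distributions, and made it efficient under noise [3, 5, 20]. These arguments use the regularity of the distribution to convert small error into small angle. Some assumption is necessary: in the worst case, active learning of linear separators is hardly better than passive learning [9, 15], and $\Omega(1/\epsilon)$ labels can be needed even with a large margin [14].

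Section 5 of [4] suggests a different kind of assumption. It introduces the *margin distribution condition*, which up to a constant reads

$$P(|w^*\cdot x|\le\gamma)\le\gamma/\sigma\qquad\text{for all }\gamma>0. \tag{1}$$

The data there are also Gaussian with known covariance. The resulting label bounds are $\tilde O(\epsilon^{-2})$ for bounded total variance and $\tilde O(\epsilon^{-1/a})$ for eigenvalues $k^{-2a}$. Condition (1) constrains a single one-dimensional projection, in a direction the learner does not know. We ask what such a condition is worth by itself.

Existing distribution free results do not answer this question. The selective sampling Perceptron of Cesa-Bianchi, Gentile and Zaniboni [7] and the procedure of Raj and Bach [18] have margin based error guarantees. However, their label counts are expressed through the margins of the learner's own iterates, and are not bounded in terms of the target. The label bounds in [10, 19] do involve the target's margins, but they require a correct model for $\mathbf E[y|x]$ and depend on a log-determinant or an eluder-type dimension.

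**Our Contributions:**

- For every margin law on $(0,1/4]$, we show that the minimax error with $m$ labels is $\Theta(\mathbf E\min\{1,1/(mM^2)\})$. One procedure attains this for all laws and all $m$. To our knowledge, no such characterization was known, even up to logarithmic factors.
- In particular, for bounded data satisfying (1), the label complexity is $\Theta(\sigma^{-2}\epsilon^{-2})$, while passive learning needs $\Omega(\sigma^{-2}\epsilon^{-3})$. This removes the Gaussian assumption, the knowledge of the covariance and the logarithms from the $\tilde O(\epsilon^{-2})$ bound of [4].
- Under Massart noise with a fixed bound $\eta<1/2$, we reach error $\eta+\epsilon$ efficiently. Under (1) this takes $\tilde O(\sigma^{-2}\epsilon^{-2})$ labels, which is optimal up to logarithmic factors.
- We show that the $\tilde O(\epsilon^{-1/a})$ bound of [4] does not survive the removal of the Gaussian assumption. The label complexity becomes $\tilde\Theta(\epsilon^{-\max\{1,3/(2a)\}})$.

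**Structure of this paper:** After fixing notation in Section 2, we prove the main upper and lower bounds in Section 3. Section 4 treats noise and Section 5 treats eigenvalue decay. Section 6 lists open problems.

## 2 Definitions and Notation

Examples $(x,y)\in\ell_2\times\{\pm1\}$ are drawn from a distribution $P$. The error of a classifier $h$ is $\mathrm{err}(h)=P(h(x)\ne y)$. We identify a vector $w$ with the classifier $\mathrm{sign}(w\cdot x)$, where $\mathrm{sign}(0)=1$. We write $I(\cdot)$ for an indicator, $z_+=\max\{z,0\}$ and $z_-=\max\{-z,0\}$.

The target $w^*$ satisfies $\|w^*\|\le1$, and except in Section 5 we assume $\|x\|\le1$. The *margin* is $M=|w^*\cdot x|$, which we assume is almost surely positive. Its distribution function is $F(\gamma)=P(M\le\gamma)$. The problem is *realizable* if $y=\mathrm{sign}(w^*\cdot x)$. Our central quantity is

$$r_m=\mathbf E\min\Big\{1,\frac1{mM^2}\Big\}=\int_0^1F\big((mt)^{-1/2}\big)\,dt .$$

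Since $M\le1$, we have $r_m\ge1/m$.

An *active* learner with budget $m$ draws unlabeled examples and adaptively requests at most $m$ of their labels. A *passive* learner receives $m$ random labeled examples. The *label complexity* of a family of problems is the least budget with which some learner has expected error at most $\epsilon$ on the whole family. Our lower bounds allow the learner to know the marginal $P_X$ and to output any classifier.

## 3 The Realizable Case under an Arbitrary Distribution

We first explain informally where $r_m$ comes from. Suppose that all points outside a band of width $\gamma$ have been classified, and that the band has mass about $F(\gamma)$. At resolution $\gamma$, linear separators have effective dimension $\gamma^{-2}$. So about $F(\gamma)/(\gamma^2\epsilon)$ labels from the band should let us halve its width while adding error $\epsilon$. Summing over scales gives a truncated version of $\mathbf E[M^{-2}]/\epsilon$.

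The difficulty is that $F$ describes bands around $w^*$, and a band around another accurate separator may be much heavier. Procedure 1 deals with this by also updating on correctly classified points, pushing them away from its boundary. If a queried point is much closer to our boundary than to the target's, this push makes enough progress to pay for the label.

> **Input:** a stream $x_1,x_2,\dots$ and a labeling oracle
> **Output:** weight vectors $w_1,w_2,\dots$
>
> Let $w_1=0$. **Iterate** $t=1,2,\dots$
> - Let $s_t=w_t\cdot x_t$ and $b_t=\max\{1,|s_t|\}$. Draw $\omega_t$ uniformly from $[0,1]$.
> - **If** $\omega_t>b_t^{-2}$, let $w_{t+1}=w_t$.
> - **Otherwise**, request $y_t$ and let $w_{t+1}=w_t+\alpha_ty_tx_t$, where $\alpha_t=b_t$ if $y_ts_t\le0$, and $\alpha_t=1/b_t$ if $y_ts_t>0$.

**Fig. 1.** Inverse square sampling (Procedure 1)

The ingredients have precedents. Randomized margin based queries come from [7], and were combined with updates on correctly classified points in [16, 18]. The step on a confident mistake is essentially the relaxation step of [1]. Inverse powers of the margin serve as a training loss in [17]. What matters here is the matching of the query probability $b^{-2}$ with the steps $b$ and $1/b$.

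Call round $t$ a *mistake* if $y_ts_t\le0$, and let $Q_t$ indicate that $y_t$ is requested. Put $g_t=b_t^2$ on mistakes and $g_t=1$ on other rounds.

**Lemma 1.** *Let $u$ be any vector and $z_t=y_t\,u\cdot x_t$. If $Q_t=1$, then*

$$\|w_t-u\|^2-\|w_{t+1}-u\|^2\ \ge\ g_t-4I(z_t<2b_t)-2b_t(z_t)_- .$$

*In particular, taking $u=0$, each request increases $\|w_t\|^2$ by at most $3$.*

*Proof.* We omit the index $t$. Since $\|x\|\le1$, the left side is at least $2\alpha(z-ys)-\alpha^2$.

On a mistake this equals $2bz+2b|s|-b^2$. Either $|s|=b$ or $b=1$, so it is at least $g-2+2bz$. On any other round it is at least $2z/b-3=g-4+2z/b$.

Both bounds are at least $g$ when $z\ge2b$, and both are always at least $g-4-2bz_-$. □

This already controls mistakes and labels together on individual sequences. Let $\phi(z)=4\min\{1,4/z^2\}$ for $z>0$, and $\phi(z)=4+2|z|$ for $z\le0$.

**Theorem 1.** *Fix any sequence of $T$ labeled examples in the unit ball. For every $u$, the expected number of rounds in which Procedure 1 makes a mistake or requests a label is at most*

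$$\|u\|^2+\sum_{t=1}^T\phi(y_t\,u\cdot x_t).$$

*If $w^*$ separates the sequence with margins $M_t>0$, this number is at most $8\big(\sum_tM_t^{-2}\big)^{1/2}$.*

*Proof.* Summing Lemma 1 gives

$$\sum_tQ_tg_t\le\|u\|^2+\sum_tQ_t\big(4I(z_t<2b_t)+2b_t(z_t)_-\big). \tag{2}$$

Given the past, $Q_t$ has mean $b_t^{-2}$. Hence $Q_tg_t$ has conditional mean $1$ on a mistake and $b_t^{-2}$ otherwise. In both cases this is the conditional probability of a mistake or a request.

The $t$-th term on the right has conditional mean at most $\phi(z_t)$, because $b_t\ge1$, and $0<z_t<2b_t$ implies $b_t^{-2}<4/z_t^2$. For the last claim, take $u=\lambda w^*$ and minimize $\lambda^2+16\lambda^{-2}\sum_tM_t^{-2}$ over $\lambda$. □

We now stop the procedure when its budget runs out.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for every realizable problem and every $m\ge1$. Let $\tau$ be the round in which Procedure 1 makes its $m$-th request. A vector chosen uniformly from $w_1,\dots,w_\tau$ has expected error at most $Cr_m$. For every $\delta\in(0,1)$, the majority vote of these vectors has error at most $Cr_m\ln(2/\delta)$ with probability at least $1-\delta$.*

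*Proof.* By Lemma 1, $b_t^2\le3m$ for $t\le\tau$, so $\tau$ is almost surely finite. Let $\bar e=\tau^{-1}\sum_{t\le\tau}\mathrm{err}(w_t)$. The majority vote has error at most $2\bar e$, so it suffices to bound $\bar e$.

Take $u=\sqrt{m/2}\,w^*$, so that $z_t>0$, and put $\xi_t=I(\omega_t\le4/z_t^2)$. These variables do not depend on the iterates. They are independent Bernoulli variables with mean

$$p=\mathbf E\min\{1,8/(mM^2)\}\le8r_m .$$

Moreover, $Q_tI(z_t<2b_t)\le\xi_t$. Let $G=\sum_{t\le\tau}Q_tg_t$ and $K=\sum_{t\le\tau}\xi_t$. Since $g_t\ge1$, inequality (2) gives $m\le G\le m/2+4K$. Therefore

$$m\le8K\qquad\text{and}\qquad G\le8K. \tag{3}$$

Next we compare $G$ with the true errors. For $t\le\tau$, the variable $X_t=Q_tg_t/(3m)$ lies in $[0,1]$. Its mean given the first $t-1$ rounds is at least $\mathrm{err}(w_t)/(3m)$. Since $e^{-v}\le1-v/2$ on $[0,1]$, the process

$$\exp\sum_{t\le\min\{n,\tau\}}\Big(\frac{\mathrm{err}(w_t)}{6m}-X_t\Big),\qquad n=0,1,\dots,$$

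is a supermartingale. By Fatou's lemma and Markov's inequality, $Z=(\tau\bar e-2G)_+/(6m)$ satisfies $\Pr(Z>\lambda)\le e^{-\lambda}$ for all $\lambda\ge0$. Writing $V=K/(p\tau)$ and using (3), we get

$$\bar e\le\frac{2G+6mZ}{\tau}\le(16+48Z)\,Vp. \tag{4}$$

It remains to bound $V$. If $V>\lambda$ and $K=k$, then the first $n=\lfloor k/(\lambda p)\rfloor$ variables $\xi_t$ include at least $k$ ones. This has probability at most $\binom nkp^k\le(e/\lambda)^k$. Summing over $k\ge m/8$ gives

$$\Pr(V>\lambda)\le2(e/\lambda)^{m/8}\qquad\text{for }\lambda\ge2e .$$

For $m\ge24$, both $\mathbf EV^2$ and $\mathbf EZ^2$ are thus bounded by absolute constants. The Cauchy–Schwarz inequality applied to (4) gives $\mathbf E\bar e=O(r_m)$.

For $m\ge8\log_2(4/\delta)$, we have $V\le2e$ and $Z\le\ln(2/\delta)$ with probability at least $1-\delta$, and (4) gives the second claim. For smaller $m$, each claim is trivial because $r_m\ge1/m$. □

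**Note (unlabeled data):** If we also stop after $T$ rounds, the bound on the expected error grows by at most $m/(2T)+4p$, by Theorem 1. So when $r_m\le\epsilon$, error $O(\epsilon)$ needs only $\lceil m/\epsilon\rceil$ unlabeled examples.

**Note (voting classifiers):** The proof extends to the norm based Perceptrons of [13]. Let $q\ge2$ have conjugate exponent $q'$, and suppose $\|x\|_q^2\le1/(q-1)$ and $\|w^*\|_{q'}\le1$. Apply the updates to a vector $\theta$ and predict with $w=\nabla\frac12\|\theta\|_q^2$. Replace $\|w-u\|^2$ by the nonnegative potential $\|\theta\|_q^2-2u\cdot\theta+\|u\|_{q'}^2$. The standard inequality $\|\theta+h\|_q^2\le\|\theta\|_q^2+2w\cdot h+(q-1)\|h\|_q^2$ gives the first step of Lemma 1. Since $|w\cdot x|\le\|\theta\|_q$, the rest is unchanged. For $x\in[-1,1]^d$ and $\|w^*\|_1\le1$, taking $q=\max\{2,\ln d\}$ and rescaling $x$ gives error $O(\mathbf E\min\{1,\ln(2d)/(mM^2)\})$.

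We next show that Theorem 2 is optimal for each margin law separately, even against learners that know the law. Some upper limit on the margins is needed, since one label suffices when $M>1/\sqrt2$ almost surely.

**Theorem 3.** *Let $\mu$ be any probability law on $(0,1/4]$, and let $m\ge1$.*

*(a) Every active learner with budget $m$ has expected error at least $r_m/1536$ on some realizable problem with $M\sim\mu$.*

*(b) For each $\gamma\in(0,1/4]$, every passive learner with budget $m$ has expected error at least $\frac1{32}\min\{F(\gamma),1/(m\gamma^2)\}$ on some such problem.*

*Proof.* (a) For $j\ge2$, let

$$\gamma_j=2^{-j},\qquad\mu_j=\mu\big((\gamma_j/2,\gamma_j]\big),\qquad\pi_j=\tfrac1{96}\min\{1,1/(m\gamma_j^2)\}.$$

Then $R=\sum_j\pi_j\mu_j\ge r_m/384$. Create $N_j=\lceil2m\pi_j\mu_j/R\rceil$ *sites* of level $j$, and write $j(i)$ for the level of site $i$. Take orthonormal vectors $e_0$ and $e_i$, one for each site.

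To generate an example, draw $M\sim\mu$, find the $j$ with $M\in(\gamma_j/2,\gamma_j]$, and choose a uniform site $i$ of level $j$. The example, and the target associated with a set $S$ of sites, are

$$x=\frac M{\gamma_j}\Big(2\gamma_je_0+\frac{\sqrt3}2e_i\Big),\qquad w_S=-\frac12e_0+\frac4{\sqrt3}\sum_{i'\in S}\gamma_{j(i')}e_{i'} .$$

We have $\|x\|\le1$. Also $w_S\cdot x=M$ if $i\in S$, and $w_S\cdot x=-M$ otherwise. Put $W(S)=\sum_{i\in S}\gamma_{j(i)}^2$. Then $\|w_S\|^2=\frac14+\frac{16}3W(S)$, so $w_S$ is an admissible target whenever $W(S)\le1/8$.

Place each site $i$ in $S$ independently with probability $\pi_{j(i)}$. Then

$$\mathbf EW(S)=\sum_jN_j\pi_j\gamma_j^2\le\sum_j\frac{2m\pi_j\mu_j}{R}\cdot\frac1{96m}+\frac1{96}\sum_j\gamma_j^2\le\frac1{32}.$$

Hence $W(S)\le1/16$ with probability at least $1/2$.

Fix the unlabeled data and the learner's coins, which are independent of $S$. For a site $i$ of level $j$, let $v_i=\pi_j\mu_j/N_j$. We have $\sum_iv_i=R$ and $v_i\le R/(2m)$. So the sites that are never queried always have total weight at least $R/2$.

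Let $E_i$ be the event that site $i$ is never queried and $W(S\setminus\{i\})\le1/16$. This event is determined by $S\setminus\{i\}$. On $E_i$, we have $W(S)\le1/8$, and the output does not depend on whether $i\in S$. Since $\pi_j\le1/2$, site $i$ then contributes at least $v_i$ to the expected error given $S\setminus\{i\}$. Therefore

$$\mathbf E\big[\mathrm{err}\cdot I(W(S)\le\tfrac18)\big]\ge\sum_iv_i\Pr(E_i)\ge\mathbf E\Big[I(W(S)\le\tfrac1{16})\sum_{i\text{ not queried}}v_i\Big]\ge\frac R4 .$$

Averaging over the data and coins, some admissible target gives expected error at least $R/4$.

(b) We adapt the classical argument of [12]. Let $\psi=\min\{F(\gamma),1/(m\gamma^2)\}$ and $N=\lfloor1/(2\gamma^2)\rfloor\ge1/(4\gamma^2)$. Draw $M\sim\mu$, and use an independent coin to select an event of probability $\psi/8$ inside $\{M\le\gamma\}$. On this event let $x=(M/\gamma)e_i$, with $i$ uniform in $\{1,\dots,N\}$. Otherwise let $x=2Me_0$.

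Take $w^*=e_0/2+\gamma\sum_i\pm e_i$ with uniform random signs. Each direction $e_i$ has probability at most $1/(2m)$, so the sample misses it with probability at least $1/2$. The expected error is at least $\psi/32$. □

For example, let $F(\gamma)=(\gamma/\sigma)^\kappa$ on $(0,\sigma]$, with $\sigma\le1/4$. Evaluating the integral for $r_m$ gives the following label complexities for small $\epsilon$, with constants depending only on $\kappa$.

| | Active | Passive |
|---|---|---|
| $\kappa<2$ | $\Theta(\sigma^{-2}\epsilon^{-2/\kappa})$ | $\Omega(\sigma^{-2}\epsilon^{-1-2/\kappa})$ |
| $\kappa=2$ | $\Theta(\sigma^{-2}\epsilon^{-1}\ln(1/\epsilon))$ | $\Omega(\sigma^{-2}\epsilon^{-2})$ |
| $\kappa>2$ | $\Theta(\sigma^{-2}\epsilon^{-1})$ | $\Omega(\sigma^{-2}\epsilon^{-1-2/\kappa})$ |

Condition (1) corresponds to $\kappa=1$, and implies $r_m\le2/(\sigma\sqrt m)$.

The Gaussian model of [4] is covered by replacing $x$ with $x/\|x\|$. Suppose $\mathbf E\|x\|^2\le1$ and $w^*\cdot x=\sigma\zeta$, with $\zeta$ standard normal. Write $x=\zeta v+x'$, where $x'$ is independent of $\zeta$ and $\|v\|^2+\mathbf E\|x'\|^2\le1$. For $\gamma\le\sigma/2$, the event $|w^*\cdot x|\le\gamma\|x\|$ implies $|\zeta|\le2\gamma\|x'\|/\sigma$, which has probability at most $2\gamma/\sigma$. So the normalized data satisfy (1) with $\sigma/2$ in place of $\sigma$.

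## 4 The Non-realizable Case

We now allow Massart noise: the label $\mathrm{sign}(w^*\cdot x)$ is flipped with probability $\eta(x)\le\eta$, for a known $\eta<1/2$. Let $\beta=1-2\eta$. As usual for efficient distribution free learning, the goal is error $\eta+\epsilon$. When $\eta(x)\equiv\eta$, this means excess error $\epsilon$.

If every margin is at least $\gamma$, the passive algorithms of [8, 11] reach this goal with $\tilde O(\gamma^{-2}\epsilon^{-2})$ examples. We take from [8] the weighting of updates by the inverse margin, and the plan of producing one good iterate and finding it by validation. We implement the weighting by sampling, and shrink the subtracted term in the update so that it again pushes points away from the boundary.

> **Input:** $m,\epsilon,\delta,\beta$, a sampling oracle and a labeling oracle
> **Output:** a weight vector
>
> **Repeat** independently $\lceil\log_4(2/\delta)\rceil$ times, starting from $w=0$:
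> - **Until** $m$ labels have been requested or $\lceil m/\epsilon\rceil$ examples drawn, record $w$, draw $x$, and let $s=w\cdot x$ and $b=1+|s|$. With probability $1/b$, request $y$ and replace $w$ by $w+(y-\beta s/b)x$.
>
> Return the recorded vector with the fewest errors on $\lceil C\epsilon^{-2}\ln(2m/\delta)\rceil$ fresh labeled examples.

**Fig. 2.** Inverse margin sampling for noisy labels (Procedure 2)

**Theorem 4.** *Let $C$ be a sufficiently large absolute constant, and suppose that*

$$\mathbf E\min\Big\{1,\frac1{\beta\sqrt m\,M}\Big\}\le\frac\epsilon{44}.$$

*Then Procedure 2 returns a separator of error at most $\eta+2\epsilon$ with probability at least $1-\delta$. It requests $O(m\ln(2/\delta)+\epsilon^{-2}\ln(2m/\delta))$ labels.*

*Proof.* Let $u=\sqrt m\,w^*/2$. Fix $w$ and $x$, and put

$$z=|u\cdot x|,\qquad\hat y=\mathrm{sign}(s),\qquad\lambda=P(y\ne\hat y\mid x)-\eta .$$

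The step $\alpha=y-\beta s/b$ satisfies $|\alpha|\le2$. Since $\mathbf E[y|x]=\hat y(\beta-2\lambda)$ and $s/b=\hat y(1-1/b)$, its mean is $\hat y(\beta/b-2\lambda)$. So the expected decrease $D$ of $\|w-u\|^2$ in this round satisfies

$$D\ge\frac2b\Big(2\lambda-\frac\beta b\Big)\big(|s|-\hat y\,u\cdot x\big)-\frac4b .$$

If $\hat y\,u\cdot x=z$, then $\lambda\le0$. Using $(|s|-z)/b\le1$ and $\beta|s|\le b$, we get $D\ge4\lambda+2\beta z/b^2-6/b$.

If $\hat y\,u\cdot x=-z$, then $\beta\le\lambda\le1$. The term containing $z$ is at least $2\beta z/b\ge2\beta z/b^2$. The term containing $|s|=b-1$ is at least $4\lambda-6/b$.

In both cases, therefore,

$$D\ \ge\ 4\lambda+\frac1b\Big(\frac{2\beta z}b-10\Big)\ \ge\ 4\lambda+\frac1b-11\min\Big\{1,\frac6{\beta z}\Big\}.$$

The last step follows by treating $\beta z\ge6b$ and $\beta z<6b$ separately. As $z=\sqrt mM/2$, the subtracted term has mean at most $132\cdot\epsilon/44=3\epsilon$.

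Call $w$ *good* if $\mathrm{err}(w)\le\eta+\epsilon$. If $w$ is not good, then $\mathbf E_x\lambda>\epsilon$, so $\mathbf E_xD$ is at least $\epsilon$ plus the probability of a request. In one run, let $\tau$ count the rounds completed before a good vector is recorded or the run ends. Let $Q$ count the requests in these rounds. Since $\tau$ is a bounded stopping time,

$$\mathbf E[\epsilon\tau+Q]\le\|u\|^2\le m/4 .$$

If the run records no good vector, then $\epsilon\tau+Q\ge m$. This has probability at most $1/4$. Hence some run records a good vector with probability at least $1-\delta/2$.

Each run records at most $m$ distinct vectors. By Hoeffding's inequality, the final sample estimates all their errors to within $\epsilon/2$ with probability at least $1-\delta/2$. □

For fixed $\eta$, Theorem 4 replaces $1/\gamma$ in the bound of [8, 11] by a truncated mean of $1/M$. Under (1), for $\theta\le\sigma$,

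$$\mathbf E\min\{1,\theta/M\}=\int_0^1F(\theta/t)\,dt\le\frac\theta\sigma\ln\frac{e\sigma}\theta .$$

So $m=O((\beta\sigma\epsilon)^{-2}\ln^2(1/\epsilon))$ suffices for $\epsilon\le1/2$.

Conversely, a learner can simulate noise of constant rate $\eta$ on a realizable problem. The noisy error of a classifier is then $\eta$ plus $\beta$ times its original error. For fixed $\eta$, Theorem 3 therefore shows that our bound under (1) is optimal up to logarithmic factors. It also shows that every passive learner needs $\Omega(\sigma^{-2}\epsilon^{-3})$ labels, regardless of running time.

## 5 Bounds under Eigenvalue Decay

Here we keep the spectral assumption of [4] and drop normality. Fix $a>1/2$. Let $\mathcal P(a,\sigma)$ be the family of realizable problems that satisfy (1) and whose coordinates obey $\mathbf Ex_k^2\le k^{-2a}$ for all $k\ge1$. The norm of $x$ may be unbounded. Constants in this section may depend on $a$ and $\sigma$.

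Procedure 3 uses hard cut-offs, as in [4]. We cannot control the angle between successive separators, so we let each one permanently classify the points on which it has a large margin, as in [6]. Put

$$L=\lceil\log_2(1/\epsilon)\rceil,\qquad\gamma_k=\sigma2^{-k},\qquad d_k=\lceil2^{3k/(2a)}\rceil,\qquad n_k=\lceil Cd_kL^2/\epsilon\rceil,$$

$$B_k=\Big\{x:\ \|x\|^2\le2^k,\ \sum_{i>d_k}x_i^2\le4^{-k}d_k\Big\}.$$

> **Input:** $\epsilon,a,\sigma$, a sampling oracle and a labeling oracle
> **Output:** a classifier
>
> Let $U_1=\ell_2$. **Iterate** $k=1,\dots,L$
> - Draw $n_k$ examples and request the labels of those in $U_k\cap B_k$.
> - On these labeled examples, let $\hat w_k$ minimize $\sum(1-y\,w\cdot x/\gamma_k)_+$, subject to $\|w\|\le1$ and all $y\,w\cdot x\ge0$.
> - Classify every $x\in U_k\cap B_k$ with $|\hat w_k\cdot x|>\gamma_k/4$ by $\hat w_k$. Let $U_{k+1}$ be the rest of $U_k$.
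>
> Classify $U_{L+1}$ arbitrarily.

**Fig. 3.** Successive bands (Procedure 3)

**Theorem 5.** *The label complexity of $\mathcal P(a,\sigma)$ is $O(\epsilon^{-\max\{1,3/(2a)\}}\ln^3(1/\epsilon))$. If $\sigma\le4^{-a}/216$, it is also $\Omega(\epsilon^{-\max\{1,3/(2a)\}})$, and passive learning needs $\Omega(\epsilon^{-1-3/(2a)})$ labels.*

*Proof.* We begin with the upper bound. We have $\mathbf E\|x\|^2=O(1)$ and $\mathbf E\sum_{i>d_k}x_i^2=O(d_k^{1-2a})$. Since $d_k^{2a}\ge8^k$, Markov's inequality gives $P(x\notin B_k)=O(2^{-k})$.

Consider the functions $y\,w\cdot x$ with $\|w\|\le1$, on any $2n_k$ examples from $B_k$. They have a sup-norm cover of radius $\gamma_k/32$ whose size has logarithm $O(d_k\ln(2^kn_k))$. To obtain it, use a Euclidean net of radius $2^{-k/2}\gamma_k/64$ for the first $d_k$ coordinates of $w$. For the remaining coordinates, use Theorem 7 with $\rho=2^{-k}\sqrt{d_k}$ and radius $\gamma_k/64$.

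Condition on the earlier stages. Apply Theorem 6 on $U_k\cap B_k$, with $\gamma=\gamma_k/4$ and failure probability $\epsilon/L$. For large $C$, its complexity term contributes at most $\epsilon/L$. We use it at two thresholds.

First take $\theta=-\gamma_k/4$. No labeled example has $y\,\hat w_k\cdot x<0$, so the points misclassified at stage $k$ have mass at most $\epsilon/L$.

Next take $\theta=\gamma_k/4$. The target is feasible, and its objective value is at most the number of examples with $|w^*\cdot x|\le\gamma_k$. By (1) and a Chernoff bound, this number is at most $2^{1-k}n_k$, except with probability $\epsilon/L$. So at most $2^{2-k}n_k$ labeled examples have $y\,\hat w_k\cdot x<\gamma_k/2$. It follows that

$$P(U_{k+1})\le P(x\notin B_k)+O(2^{-k})+\epsilon/L=O(2^{-k}).$$

With probability $1-O(\epsilon)$, the total error is thus $O(\epsilon)$. By further Chernoff bounds, with the same probability the number of requests is

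$$O\Big(\sum_{k\le L}2^{-k}n_k\Big)=O\Big(\frac{L^2}\epsilon\sum_{k\le L}2^{k(3/(2a)-1)}\Big).$$

Halting if this budget is exceeded, and rescaling $\epsilon$, proves the upper bound.

For the first lower bound, let $p=5\epsilon$ and $N=\lfloor p^{-3/(2a)}\rfloor-1$. With probability $1-p$ let $x=e_1$. Otherwise let $x=p\sqrt N\,e_i$, with $i$ uniform in $\{2,\dots,N+1\}$. Each of these coordinates has second moment $p^3\le(N+1)^{-2a}$. Take

$$w^*=\frac1{\sqrt2}\Big(e_1+N^{-1/2}\sum_{i=2}^{N+1}\pm e_i\Big)$$

with uniform random signs. Then $F(\gamma)\le\sqrt2\gamma$, so (1) holds. An active learner with at most $N/2$ labels has expected error at least $p/4>\epsilon$. So does a passive learner with at most $N/(2p)$ labels.

For the $\Omega(1/\epsilon)$ bound we hide a single positive point, as in [9], in a way that respects (1). Let $t$ be uniform on the grid $\{1/n,\dots,1\}^2$, with $n\ge2$, and let $\tilde x=(1,t_1,t_2,\|t\|^2)$. For each grid point $c$, define $\tilde w_c\in\mathbb R^4$ by the identity

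$$\tilde w_c\cdot\tilde x=\frac1{2n^2}-\|t-c\|^2 .$$

Only $t=c$ is positive, and $|\tilde w_c\cdot\tilde x|\ge\frac12\max\{n^{-2},\|t-c\|^2\}$. Hence $P(|\tilde w_c\cdot\tilde x|\le\gamma)$ vanishes for $\gamma<1/(2n^2)$, and is otherwise at most $(2n\sqrt{2\gamma}+1)^2/n^2\le18\gamma$. Since $\|\tilde x\|\le3$ and $\|\tilde w_c\|\le4$, the problem with $x=4^{-a}\tilde x/3$ and $w^*=\tilde w_c/4$ belongs to $\mathcal P(a,\sigma)$.

Fix the data and coins of a learner with budget at most $n^2/2$. For at least $n^2/2$ choices of $c$, it sees only negative labels and returns the same classifier. That classifier is correct on the whole grid for at most one $c$. For uniform $c$, the expected error is therefore at least $(\frac12-n^{-2})n^{-2}\ge1/(4n^2)$. Taking $n$ to be a small multiple of $\epsilon^{-1/2}$ completes the proof. □

The exponent in Theorem 5 exceeds the Gaussian exponent $1/a$ for every $a$. Nevertheless, for $a\le3/2$ active learning still saves a factor $1/\epsilon$ over passive learning, up to logarithms.

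## 6 Discussion and Open Problems

The margin distribution of the target alone can give active learning a polynomial advantage, and in the realizable case $r_m$ gives the optimal error up to constants. It cannot give an exponential advantage, since $r_m\ge1/m$. The exponential rates of [4, 5] therefore rely on further properties of the distribution.

Under noise, we have shown that Theorem 4 is nearly optimal for condition (1) and fixed $\eta$, but not for every margin law. It remains open whether efficient learners must pay for the mean of $1/(\sqrt mM)$ rather than the mean of its square, and whether the factor $\beta$ can be removed. It would also be interesting to determine the minimax error jointly in the margin law and a finite dimension.

## A Useful Facts

The following two known results are used only in Section 5. In both, $C_0$ is an absolute constant. The first is the relative margin bound of [2, Chapter 13], applied to functions that are shifted by a threshold and extended by a constant outside a fixed set.

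**Theorem 6.** *Let $\mathcal G$ be a class of real functions on a set $A$ of labeled examples, satisfying the usual measurability conditions. Suppose that on any $2n$ points of $A$ it has a sup-norm cover of radius $\gamma/8$ and size at most $N$. Fix $\theta\in\mathbb R$, and let $\hat P$ be the empirical distribution of $n$ independent examples from $P$. With probability at least $1-\delta$, every $g\in\mathcal G$ satisfies*

$$P\big(A\cap\{g\le\theta\}\big)\le C_0\Big(\hat P\big(A\cap\{g<\theta+\gamma\}\big)+\frac{\ln(2N/\delta)}n\Big).$$

**Theorem 7** ([21]). *On any $n$ points of norm at most $\rho$, the functions $x\mapsto w\cdot x$ with $\|w\|\le1$ have a sup-norm cover of radius $\gamma$ whose size $N$ satisfies*

$$\ln N\le C_0\,(\rho/\gamma)^2\ln\big((2+\rho/\gamma)\,n\big).$$
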